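# SHRINKING PROJECTION METHODS WITH VANISHING RESOLVENT PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add one averaging step to Kimura's shrinking projection method for a countable family of maximal monotone operators with a common zero. In a smooth, reflexive, locally uniformly convex Banach space, the new scheme converges strongly to the nearest common zero under a divergent series condition, so the resolvent parameters may tend to zero. A second scheme covers all smooth, strictly convex, reflexive spaces with the Kadec-Klee property. Conversely, suppose that a smooth, strictly convex, reflexive space contains $\ell^2$ isometrically and that the index set is infinite. If any deterministic method using the prescribed resolvents always converges strongly to the nearest common zero, then the space has the Kadec-Klee property and the parameters assigned to each operator have infinite sum.

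*2020 Mathematics Subject Classification:* 47H05, 47J25.
*Keywords:* Monotone operator, resolvent, common zero, shrinking projection method, divergent series condition.

## 1. Introduction

Let $E$ be a smooth, strictly convex, reflexive real Banach space, and let $\{A_j : j\in I\}$ be a countable family of maximal monotone operators of $E$ into $E^*$ with
$$Z=\bigcap_{j\in I}A_j^{-1}0\neq\emptyset .$$
Systems of convex minimization problems and of equilibrium problems have solution sets of this form. Given $x\in E$, we wish to approximate the point $P_Zx$ of $Z$ nearest to $x$ by evaluating one resolvent at each step.

Takahashi, Takeuchi, and Kubota [22] introduced the shrinking projection method in Hilbert spaces, and Kimura and Takahashi [12] applied it to a maximal monotone operator on a Banach space. In 2011, Kimura treated countable families. The notation below is recalled in Section 2.

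**Theorem 1.1** (Kimura [10]). *Assume in addition that $E$ has the Kadec-Klee property and a Fréchet differentiable norm. Let $i:\mathbb N\to I$, $\{\alpha_n\}\subset[0,1]$, and $\{\rho_n\}\subset\,]0,\infty[$. Assume that each $j\in I$ admits a subsequence $\{n_k\}$ with $i(n_k)=j$, $\lim_k\alpha_{n_k}<1$, and $\inf_k\rho_{n_k}>0$. Starting from $x_1\in E$ and $C_1=E$, put*
$$\begin{aligned}
y_n&=J^*\big(\alpha_nJx_n+(1-\alpha_n)J(J+\rho_nA_{i(n)})^{-1}Jx_n\big),\\
C_{n+1}&=\{u\in E:\phi(u,y_n)\le\phi(u,x_n)\}\cap C_n,\\
x_{n+1}&=P_{C_{n+1}}x .
\end{aligned}$$
*Then $x_n\to P_Zx$ strongly.*

A related theorem of Kimura, Nakajo, and Takahashi [11] uses a different resolvent. It does not need Fréchet differentiability, but it has the same lower bound on $\{\rho_{n_k}\}$. Later papers allow inexact projections [7, 8], or further constraints in uniformly convex and uniformly smooth spaces [24]. The Haugazeau-type proximal method in Hilbert spaces, as presented in [3, Theorem 5.3], also has parameters bounded away from zero.

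For weak convergence in Hilbert spaces, much less is required.

**Theorem 1.2** (Brézis-Lions [2], Lions [15]). *Let $A$ be a maximal monotone operator on a Hilbert space with $A^{-1}0\ne\emptyset$, and let $u_n=(\mathrm{Id}+\rho_nA)^{-1}u_{n-1}$. If $\sum_n\rho_n^2=\infty$, then $\{u_n\}$ converges weakly to a zero of $A$. If $\sum_n\rho_n=\infty$, then its averages with weights $\rho_n$ do so.*

In this paper we obtain strong convergence in Banach spaces under the condition
$$\sum_{n:\,i(n)=j}(1-\alpha_n)\min\{\rho_n,1\}=\infty\qquad(j\in I).\tag{1.1}$$
We evaluate the resolvent at an average of $x_n$ and the last point produced by the same operator. Theorem 3.2 treats this scheme in locally uniformly convex spaces and contains Theorem 1.1. In those spaces, (1.1) is the exact condition for the scheme (Corollary 3.3). The averaging is essential: for every null sequence $\{\rho_n\}$, the original scheme with $\alpha_n=0$ fails in some smooth, strictly convex plane (Proposition 4.4).

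A second scheme, with $\alpha_n=0$, needs only the Kadec-Klee property and (1.1) (Theorem 3.4). When $E$ contains $\ell^2$ isometrically and $I$ is infinite, neither assumption can be weakened by any deterministic resolvent method (Corollary 4.3). We do not decide whether the series condition is necessary for all methods in other spaces.

Averaging with a fixed anchor goes back to Halpern [6]. It underlies the regularized proximal methods of [14, 25], and it is performed in the dual space in [13]. Here the anchor moves with the projections, and the averaging serves to accumulate many small resolvent steps. The use of Tsukada's theorem follows [10, 12].

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a smooth, strictly convex, reflexive real Banach space. The normalized duality mapping $J:E\to E^*$ is then a norm-to-weak continuous bijection, and its inverse is the duality mapping $J^*$ of $E^*$. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$.

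The space $E$ has the *Kadec-Klee property* if $u_n\rightharpoonup p$ and $\|u_n\|\to\|p\|$ imply $u_n\to p$. It is *locally uniformly convex* if $\|u_n\|\to\|p\|$ and $\|u_n+p\|\to2\|p\|$ imply $u_n\to p$. The second property implies the first. If the norm of $E$ is Fréchet differentiable, then $E^*$ has the Kadec-Klee property; see [21].

We need Tsukada's theorem only for decreasing sequences of sets.

**Theorem 2.1** (Tsukada [23]). *Let $E$ have the Kadec-Klee property, and let $\{K_n\}$ be a decreasing sequence of closed convex sets with nonempty intersection $K_0$. Then $P_{K_n}x\to P_{K_0}x$ for every $x\in E$.*

Put $\phi(v,u)=\|v\|^2-2\langle v,Ju\rangle+\|u\|^2$. This function is continuous in $u$, and $\phi(v,u)\ge(\|v\|-\|u\|)^2$. For $u,v,w\in E$ and $t\in[0,1]$,
$$\phi\big(v,J^*(tJu+(1-t)Jw)\big)\le t\phi(v,u)+(1-t)\phi(v,w),\tag{2.1}$$
$$\phi(v,u)-\phi(v,w)-\phi(w,u)=2\langle w-v,Ju-Jw\rangle .\tag{2.2}$$
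In particular, $\phi(v,u)-\phi(v,w)$ is a continuous affine function of $v$.

A monotone operator $A:E\rightrightarrows E^*$ is maximal if and only if $J+\rho A$ is surjective for some, or equivalently every, $\rho>0$; see [19]. In that case the resolvent $R^A_\rho=(J+\rho A)^{-1}J$ is single-valued and defined on all of $E$. For $w=R^A_\rho u$ we have $(Ju-Jw)/\rho\in Aw$, and so
$$\langle w-v,Ju-Jw\rangle\ge\rho\langle w-v,v^*\rangle\qquad(v^*\in Av).\tag{2.3}$$
Together with (2.2), this gives
$$\phi(z,w)+\phi(w,u)\le\phi(z,u)\qquad(z\in A^{-1}0).\tag{2.4}$$
If $p\notin A^{-1}0$, maximality provides $v_0\in E$ and $v_0^*\in Av_0$ with $\langle p-v_0,v_0^*\rangle>0$. Hence there are $r,\delta>0$ such that
$$\langle w-v_0,v_0^*\rangle\ge\delta\quad\text{whenever }\|w-p\|\le r.\tag{2.5}$$

The next two lemmas are standard, and we include their proofs for completeness.

**Lemma 2.2.** *Let $p\in E$ and $\{u_n\},\{w_n\}\subset E$.*

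(a) *If $E$ has the Kadec-Klee property and $\phi(w_n,p)\to0$, then $w_n\to p$.*

(b) *If $\phi(p,u_n)\to0$, then $Ju_n\rightharpoonup Jp$ and $\phi(v,u_n)\to\phi(v,p)$ for every $v\in E$.*

(c) *If $E$ is locally uniformly convex, $\phi(p,u_n)\to0$, and $\phi(w_n,u_n)\to0$, then $w_n\to p$. This applies in particular to $w_n=u_n$.*

(d) *If $E$ has the Kadec-Klee property and a Fréchet differentiable norm, then $E$ is locally uniformly convex.*

*Proof.* (a) We have $\|w_n\|\to\|p\|$ and $\langle w_n,Jp\rangle\to\|p\|^2$. Every weak cluster point $w$ satisfies $\|w\|\le\|p\|$ and $\langle w,Jp\rangle=\|p\|^2$, so $w=p$. Thus $w_n\rightharpoonup p$, and the Kadec-Klee property applies.

(b) The same argument in $E^*$ gives $\|u_n\|\to\|p\|$ and $Ju_n\rightharpoonup Jp$, and the assertion follows.

(c) Both $\|u_n\|$ and $\|w_n\|$ tend to $\|p\|$, and we may assume $p\neq0$. Since
$$\|w_n+p\|\,\|u_n\|\ge\langle w_n+p,Ju_n\rangle\to2\|p\|^2,$$
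we get $\|w_n+p\|\to2\|p\|$, and hence $w_n\to p$.

(d) Let $m_n=(u_n+p)/2$, and suppose that $\|u_n\|$ and $\|m_n\|$ tend to $\|p\|$. Then
$$\phi(p,m_n)+\phi(u_n,m_n)=\|p\|^2+\|u_n\|^2-2\|m_n\|^2\to0 .$$
By (b) and the Kadec-Klee property of $E^*$, we have $Jm_n\to Jp$ strongly. Therefore $\phi(u_n,p)\to0$, and (a) gives $u_n\to p$. □

**Lemma 2.3.** *Let $\{a_k\}\subset\mathbb R$ and $\{t_k\}\subset[0,1]$.*

(a) *If $a_k\le(1-t_k)a_{k-1}+t_k\gamma$ for $l<k\le m$, then*
$$a_m\le\gamma+|a_l-\gamma|\exp\Big(-\sum_{l<k\le m}t_k\Big).$$

(b) *If $\sum_kt_k=\infty$, $\gamma_k\to0$, and $a_k\le(1-t_k)a_{k-1}+t_k\gamma_k$ for all large $k$, then $\limsup_ka_k\le0$.*

*Proof.* For (a), iterate $a_k-\gamma\le(1-t_k)(a_{k-1}-\gamma)$. For (b), apply (a) with any $\gamma>0$ and large $l$. □

## 3. The main result

Let $I$ be a finite or countably infinite set. Fix $i:\mathbb N\to I$, $\{\alpha_n\}\subset[0,1]$, and $\{\rho_n\}\subset\,]0,\infty[$, and put
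$$N_j=\{n\in\mathbb N:i(n)=j\},\qquad \tau_n=(1-\alpha_n)\min\{\rho_n,1\}.$$
Let $n^-$ be the largest $m<n$ with $i(m)=i(n)$, and let $n^-=0$ if there is no such $m$. We call $\{A_j:j\in I\}$ *admissible* if each $A_j:E\rightrightarrows E^*$ is maximal monotone and $Z=\bigcap_jA_j^{-1}0\ne\emptyset$.

The key estimate is a decrease of first order in $\rho$, valid uniformly near any point that is not a zero.

**Lemma 3.1.** *Let $E$ be locally uniformly convex, let $A$ be maximal monotone with $A^{-1}0\neq\emptyset$, and let $p\notin A^{-1}0$. Then there are $v\in E$ and $c,\eta>0$ such that*
$$\phi(v,R^A_\rho u)\le\phi(v,u)-c\min\{\rho,1\}$$
*for all $\rho>0$ and all $u$ with $\|u-p\|\le\eta$.*

*Proof.* Take $z\in A^{-1}0$, and take $v_0,v_0^*,r,\delta$ as in (2.5). By Lemma 2.2(c), there is $\eta>0$ such that $\phi(w,u)\ge\eta$ whenever $\|u-p\|\le\eta$ and $\|w-p\|>r$. By (2.4), the points $R^A_\rho u$ with $\rho>0$ and $\|u-p\|\le\eta$ form a bounded set. Let $M$ be an upper bound for $\phi(v_0,\cdot)$ on this set. Choose $t\in\,]0,1[$ with $(1-t)\eta-tM\ge\eta/2$, and put $v=(1-t)z+tv_0$.

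Let $\|u-p\|\le\eta$, $w=R^A_\rho u$, and $G=\phi(\cdot,u)-\phi(\cdot,w)$. The function $G$ is affine, and $G(z)\ge\phi(w,u)\ge0$.

If $\|w-p\|\le r$, then (2.2), (2.3), and (2.5) give $G(v_0)\ge2\rho\delta$, so $G(v)\ge2t\delta\rho$. If $\|w-p\|>r$, then $G(z)\ge\eta$ and $G(v_0)\ge-M$, so $G(v)\ge\eta/2$. Thus $c=\min\{2t\delta,\eta/2\}$ has the required property. □

**Theorem 3.2.** *Let $E$ be a smooth, reflexive, locally uniformly convex Banach space, and let $\{A_j:j\in I\}$ be admissible. For $\{\beta_n\}\subset[0,1]$, define $s_0=0$ and $s_n=(1-\beta_n)s_{n^-}+\tau_n$. Suppose that*
$$\sum_{n\in N_j}\beta_n=\infty\quad\text{and}\quad\limsup_{n\in N_j,\ n\to\infty}s_n>0\qquad(j\in I).\tag{3.1}$$
*Let $x,x_1\in E$, $y_0=x_1$, $C_1=E$, and*
$$\begin{aligned}
z_n&=J^*\big(\beta_nJx_n+(1-\beta_n)Jy_{n^-}\big),\\
y_n&=J^*\big(\alpha_nJz_n+(1-\alpha_n)JR^{A_{i(n)}}_{\rho_n}z_n\big),\\
C_{n+1}&=\{u\in E:\phi(u,y_n)\le\phi(u,z_n)\}\cap C_n,\\
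x_{n+1}&=P_{C_{n+1}}x
\end{aligned}\tag{3.2}$$
*for $n\in\mathbb N$. Then $x_n\to P_Zx$ strongly.*

*Proof.* By (2.1) and (2.4), $\phi(z,y_n)\le\phi(z,z_n)$ for $z\in Z$. Inductively, every $C_n$ is closed, convex, and contains $Z$, so the scheme is well defined. By Theorem 2.1,
$$x_n\to p:=P_{C_0}x,\qquad\text{where } C_0=\bigcap_nC_n\supset Z.$$
It suffices to prove that $p\in Z$.

Fix $j\in I$. From now on, $n$ runs through the infinite set $N_j$. Since $p\in C_{n+1}$, (2.1) gives
$$\phi(p,y_n)\le\phi(p,z_n)\le(1-\beta_n)\phi(p,y_{n^-})+\beta_n\phi(p,x_n).$$
As $\phi(p,x_n)\to0$, Lemma 2.3(b) yields $\phi(p,y_n)\to0$, and then also $\phi(p,z_n)\to0$. By Lemma 2.2(c), $y_n\to p$ and $z_n\to p$.

Suppose that $p\notin A_j^{-1}0$, and take $v,c,\eta$ from Lemma 3.1 for $A_j$. For large $n$ we have $\|z_n-p\|\le\eta$. Two applications of (2.1) then give
$$\phi(v,y_n)\le\phi(v,z_n)-c\tau_n\le(1-\beta_n)\phi(v,y_{n^-})+\beta_n\phi(v,x_n)-c\tau_n .$$
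Put $a_n=\phi(v,y_n)-\phi(v,p)+cs_n$. By the definition of $s_n$,
$$a_n\le(1-\beta_n)a_{n^-}+\beta_n\big(\phi(v,x_n)-\phi(v,p)\big)$$
for large $n$. Hence $\limsup_na_n\le0$ by Lemma 2.3(b). Since $\phi(v,y_n)\to\phi(v,p)$, it follows that $\limsup_ns_n\le0$, contrary to (3.1). Thus $p\in A_j^{-1}0$ for every $j$. □

For $\beta_n=1$ we have $z_n=x_n$ and $s_n=\tau_n$, and (3.1) is equivalent to the parameter condition of Theorem 1.1. By Lemma 2.2(d), that theorem is a special case of Theorem 3.2. The choice $\beta_n=\tau_n$ gives the widest possible range of parameters.

**Corollary 3.3.** *Let $E$ be as in Theorem 3.2. The following are equivalent.*

(a) *$\sum_{n\in N_j}\tau_n=\infty$ for every $j\in I$.*

(b) *With $\beta_n=\tau_n$, the scheme (3.2) converges strongly to $P_Zx$ for every admissible family and all $x,x_1\in E$.*

(c) *Some sequence $\{\beta_n\}\subset[0,1]$ has the convergence property in* (b).

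*Proof.* If $\beta_n=\tau_n$, then $1-s_n=(1-\tau_n)(1-s_{n^-})$. Under (a), this gives $s_n\to1$ along each $N_j$, and (b) follows from Theorem 3.2. Clearly (b) implies (c).

Suppose that $\sum_{n\in N_j}\tau_n<\infty$ for some $j$, and let $\{\beta_n\}$ be arbitrary. Take $A_j=J$, $A_l=0$ for $l\ne j$, and $x_1=x\ne0$. Then $Z=\{0\}$ and $y_n=(1-\kappa_n)z_n$, where $\kappa_n=(1-\alpha_n)\rho_n/(1+\rho_n)\le\tau_n$ for $n\in N_j$ and $\kappa_n=0$ otherwise.

If $z_n=tx$ with $t>0$, the $n$th constraint is void when $\kappa_n=0$. Otherwise it reads $\langle u,Jx\rangle\le s\|x\|^2$ with $s=(1-\kappa_n/2)t$. For $s\le1$, the projection of $x$ onto this half-space is $sx$. By induction, $z_n$, $y_n$, and $x_{n+1}$ are multiples of $x$ with coefficients in $[\prod_{k\le n}(1-\kappa_k),1]$. The infinite product is positive, so $x_n\not\to0$ and (c) fails. □

For example, $\alpha_n=0$ and $\rho_n=1/n$ are allowed whenever each $N_j$ contains an infinite arithmetic progression.

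We next replace local uniform convexity by the Kadec-Klee property. The scheme for this case is mainly of theoretical interest. It uses the half-spaces of [9, 20], with anchors running through convex combinations of the points $Jx_k$.

Fix rational probability vectors $\theta^m=(\theta^m_1,\dots,\theta^m_m)$, $m\in\mathbb N$, such that every finite rational probability vector, padded with zeros, occurs for infinitely many $m$. Suppose that
$$\sum_{n\in N_j}\rho_n=\infty\qquad(j\in I),\tag{3.3}$$
and put $\beta_n=\min\{\rho_n,1\}$. Divide each $N_j$ into consecutive finite blocks $N_{j,1},N_{j,2},\dots$ with $\sum_{n\in N_{j,m}}\beta_n\ge m$. Write $m(n)=m$ for $n\in N_{j,m}$, and note that $m(n)\le n$.

**Theorem 3.4.** *Let $E$ be a smooth, strictly convex, reflexive Banach space with the Kadec-Klee property. Let $\{A_j:j\in I\}$ be admissible, assume (3.3), and take $\theta^m$, $\beta_n$, $m(n)$ as above. Let $x,x_1\in E$, $y_0=x_1$, and $C_1=E$. With $b_m^*=\sum_{k\le m}\theta^m_kJx_k$, put*
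$$\begin{aligned}
z_n&=J^*\big(\beta_nb^*_{m(n)}+(1-\beta_n)Jy_{n^-}\big),\\
y_n&=R^{A_{i(n)}}_{\rho_n}z_n,\\
C_{n+1}&=\{u\in E:\langle y_n-u,Jz_n-Jy_n\rangle\ge0\}\cap C_n,\\
x_{n+1}&=P_{C_{n+1}}x
\end{aligned}$$
*for $n\in\mathbb N$. Then $x_n\to P_Zx$ strongly.*

*Proof.* By (2.3), $Z\subset C_n$ for all $n$. As before, $x_n\to p=P_{C_0}x$, where $C_0=\bigcap_nC_n$, and we must show that $p\in Z$.

The sequence $\{b_m^*\}$ is bounded. Put $\varepsilon_m=\|b_m^*-Jp\|$. Since $Jx_n\rightharpoonup Jp$, Mazur's theorem and the choice of the vectors $\theta^m$ give $\liminf_m\varepsilon_m=0$. For $z\in Z$, (2.1) and (2.4) give
$$\phi(z,y_n)\le\phi(z,z_n)\le\max\{\phi(z,J^*b^*_{m(n)}),\phi(z,y_{n^-})\},$$
so $\{y_n\}$ and $\{z_n\}$ are bounded.

Fix $j\in I$ and let $n\in N_j$. Define the affine function $D_n(u)=2\langle y_n-u,Jz_n-Jy_n\rangle$, and note that $D_n(p)\ge0$. Write
$$Jz_n-Jy_n=\beta_n(b^*_{m(n)}-Jp)+\beta_n(Jp-Jy_n)+(1-\beta_n)(Jy_{n^-}-Jy_n),$$
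and apply (2.2) to the last two terms. With $L_u=2\sup_k\|y_k-u\|$, we obtain for every $u\in E$
$$\begin{aligned}\phi(u,y_n)\le{}&(1-\beta_n)\phi(u,y_{n^-})+\beta_n\big(\phi(u,p)+L_u\varepsilon_{m(n)}\big)\\&-\big(D_n(u)+\beta_n\phi(y_n,p)\big).\end{aligned}\tag{3.4}$$

Suppose that $p\notin A_j^{-1}0$, and take $v_0,v_0^*,r,\delta$ as in (2.5). If $\|y_n-p\|\le r$, then $D_n(v_0)\ge2\delta\beta_n$ by (2.3). There is also $M>0$ with $D_n(v_0)\ge-M\beta_n$ for all $n\in N_j$. This follows from (2.3) and boundedness when $\rho_n\le1$, and from boundedness alone when $\rho_n>1$.

By Lemma 2.2(a), there is $\eta>0$ such that $\phi(w,p)\ge\eta$ whenever $\|w-p\|>r$. Choose $t\in\,]0,1[$ with $tM\le\eta/2$, and put $v=(1-t)p+tv_0$ and $c=\min\{2t\delta,\eta/2\}$. Since $D_n(v)\ge tD_n(v_0)$, in both cases $\|y_n-p\|\le r$ and $\|y_n-p\|>r$ we have
$$D_n(v)+\beta_n\phi(y_n,p)\ge c\beta_n .$$

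Let $n_m=\max N_{j,m}$. Apply Lemma 2.3(a) to (3.4) on the block $N_{j,m}$, first with $u=p$ and then with $u=v$. For a constant $K$ independent of $m$, this gives
$$\phi(p,y_{n_m})\le L_p\varepsilon_m+Ke^{-m},\qquad
\phi(v,y_{n_m})\le\phi(v,p)-c+L_v\varepsilon_m+Ke^{-m}.$$
Along a subsequence on which $\varepsilon_m\to0$, these inequalities contradict Lemma 2.2(b). Hence $p\in Z$. □

## 4. Necessity of the assumptions

Fix $E$, $i$, and $\{\rho_n\}$. A *resolvent method* consists of arbitrary mappings $Q_n,X_n:E^n\to E$ for $n\in\mathbb N$. For a point $x$ and an admissible family, it generates
$$q_n=Q_n(x,w_1,\dots,w_{n-1}),\qquad w_n=R^{A_{i(n)}}_{\rho_n}q_n,\qquad x_n=X_n(x,w_1,\dots,w_{n-1}).$$
No continuity is assumed, and the mappings may depend on the whole sequences $i$ and $\{\rho_n\}$. We call the method *convergent* if $x_n\to P_Zx$ strongly for all $x$ and all admissible families. The schemes of Section 3, with $x_1=x$, are resolvent methods.

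In the next proof the operators are constructed in response to the method, following the idea of Nemirovsky and Yudin [17]. See [18] for lower bounds of this kind on the residual after finitely many resolvent steps. The extension step adapts the classical arguments of Minty [16] and Debrunner and Flor [4].

**Theorem 4.1.** *Suppose that $E$ has a subspace linearly isometric to $\ell^2$, and that $\sum_{n\in N_j}\rho_n<\infty$ for some $j\in I$. For every resolvent method and every $x\in E$, there are two admissible families that generate the same sequences $\{w_n\}$ and $\{x_n\}$, while their common zero sets are at distance at least $2$. Hence, for one of these families, $\{x_n\}$ does not converge even weakly to a common zero.*

*Proof.* Let $H$ be the subspace and $(\cdot\,|\,\cdot)$ its inner product. Define $\pi:E^*\to H$ by $(h\,|\,\pi u^*)=\langle h,u^*\rangle$ for $h\in H$. Then $\pi Jh=h$ for $h\in H$.

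Call two pairs $(v,b),(v',b')\in H\times H$ *compatible* if $(v-v'\,|\,b-b')\ge0$. Fix a unit vector $e\in H$. For $c\perp e$, put
$$S^\pm(c)=\{(c\pm e,0),\ (c\pm e,\mp e)\},\qquad S(c)=S^+(c)\cup S^-(c).$$
Each of $S^+(c)$ and $S^-(c)$ is monotone, and $(v-v'\,|\,b-b')\ge-4$ for any two pairs in $S(c)$.

We construct points $w_n$, mutually orthogonal vectors $d_n\perp e$, and increasing finite monotone sets $G_n\subset H\times H$. With $c_n=d_1+\dots+d_n$, every pair in $G_n$ will be compatible with every pair in $S(c_n)$. Start from $G_0=\emptyset$ and $c_0=0$. At step $n$, the earlier choices determine $q_n$. If $n\notin N_j$, put $w_n=q_n$, $d_n=0$, and $G_n=G_{n-1}$.

Let $n\in N_j$, and write $q=\pi Jq_n$ and $\rho=\rho_n$. Choose $d_n\in H$ with $\|d_n\|^2=8\rho$, orthogonal to $e,q,d_1,\dots,d_{n-1}$ and to both components of every pair in $G_{n-1}$. By this orthogonality, the pairs in $G_{n-1}$ are compatible with those in $S(c_n)$. List the pairs of $G_{n-1}$ and $S(c_n)$ as $(v_l,b_l)$, and put
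$$g_l(w)=\big(w-v_l\,\big|\,\rho^{-1}(q-w)-b_l\big)\qquad(w\in H).$$
We claim that some $w$ satisfies $g_l(w)\ge0$ for all $l$.

For a probability vector $\lambda$, let $\bar v=\sum_l\lambda_lv_l$ and $\bar b=\sum_l\lambda_lb_l$, and let $\mu$ be the total weight on $S(c_n)$. Then
$$\sum_l\lambda_lg_l(w)=\big(w-\bar v\,\big|\,\rho^{-1}(q-w)-\bar b\big)+\frac12\sum_{l,m}\lambda_l\lambda_m(v_l-v_m\,|\,b_l-b_m).$$
The last term is at least $-2\mu^2$. The first term on the right is maximal at $w(\lambda)=(\bar v+q-\rho\bar b)/2$. The component of $q-\rho\bar b-\bar v$ along $d_n$ is $-\mu d_n$, so this maximum is
$$\frac{\|q-\rho\bar b-\bar v\|^2}{4\rho}\ge\frac{\mu^2\|d_n\|^2}{4\rho}=2\mu^2 .$$
Thus the continuous function $\Gamma(\lambda)=\max_w\sum_l\lambda_lg_l(w)$ is nonnegative.

Let $\lambda^0$ minimize $\Gamma$. Fix $l$, and put $\lambda^t=(1-t)\lambda^0+t\mathbf 1_l$, where $\mathbf 1_l$ is the unit mass at $l$. For $0<t\le1$,
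$$\Gamma(\lambda^0)\le\Gamma(\lambda^t)\le(1-t)\Gamma(\lambda^0)+t\,g_l(w(\lambda^t)).$$
Hence $g_l(w(\lambda^t))\ge0$, and letting $t\downarrow0$ proves the claim with $w=w(\lambda^0)$. We complete the step by putting
$$w_n=w(\lambda^0),\qquad G_n=G_{n-1}\cup\{(w_n,\rho^{-1}(q-w_n))\}.$$

Since $\sum_n\|d_n\|^2=8\sum_{n\in N_j}\rho_n<\infty$, the sequence $\{c_n\}$ converges to some $c\perp e$. Passing to the limit, every pair in $G=\bigcup_nG_n$ is compatible with every pair in $S(c)$. Therefore each set $G\cup S^\pm(c)$ is monotone, and it extends to a maximal monotone operator $B^\pm$ on $H$. The point $c\pm e$ is a zero of $B^\pm$. Compatibility with $(c\pm e,\mp e)$ shows that every zero $z$ of $B^\pm$ satisfies $\pm(z\,|\,e)\ge1$.

Define $A_j^\pm u=\pi^{-1}(B^\pm u)$ for $u\in H$, and $A_j^\pm u=\emptyset$ otherwise. This operator is monotone and has the same zeros as $B^\pm$. For $u\in E$ and $\rho>0$, the point $w=(\mathrm{Id}+\rho B^\pm)^{-1}\pi Ju$ satisfies $Ju\in Jw+\rho A_j^\pm w$. Thus $A_j^\pm$ is maximal monotone, and $w$ is the value of its resolvent at $u$.

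Finally, let $A_l^\pm=0$ for $l\ne j$. Both $B^+$ and $B^-$ contain $G$, so by induction both families generate the sequence $\{w_n\}$ constructed above. □

Theorem 4.1 applies already to a single operator. It covers all infinite-dimensional Hilbert spaces, and also $L^p[0,1]$ for $1<p<\infty$, where independent Gaussian variables span an isometric copy of $\ell^2$.

The role of the Kadec-Klee property in best approximation goes back to Fan and Glicksberg [5]. For resolvent methods it takes the following form.

**Theorem 4.2.** *If $I$ is infinite and a convergent resolvent method exists, then $E$ has the Kadec-Klee property.*

*Proof.* Otherwise there are unit vectors $u_k$ and $u$ with $u_k\rightharpoonup u$ and $\inf_k\|u_k-u\|>0$. Then $\|u_k+u\|\to2$. For large $k$, put $e_k=(u_k+u)/\|u_k+u\|$. Since $\langle u_k+u,Je_k\rangle\to2$, we have $\langle u,Je_k\rangle\to1$. Put
$$r_k=\langle u,Je_k\rangle-1/k,\qquad p_k=r_ke_k,\qquad K_k=\{y\in E:\langle y,Je_k\rangle\ge r_k\}.$$
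Then $p_k\rightharpoonup u$ and $\liminf_k\|p_k-u\|>0$. Each $K_k$ is a weak neighborhood of $u$. Passing to a subsequence, we may assume that $r_k>0$ and that $p_l\in K_k$ for all $l\ge k$. As $P_{K_l}0=p_l$, it follows that $P_{K_1\cap\dots\cap K_l}0=p_l$.

Let $x=0$ and $n_0=0$. We choose $j_l\in I$ and $n_l\in\mathbb N$ recursively. Take $j_l$ different from $j_1,\dots,j_{l-1}$ and from $i(1),\dots,i(n_{l-1})$. Consider the family in which $A_{j_k}$ is the normal cone operator of $K_k$ for $k\le l$ and all other operators are zero. For this family the method converges to $p_l$, so there is $n_l>n_{l-1}$ with $\|x_{n_l}-p_l\|<1/l$.

Now let $A_{j_k}$ be the normal cone operator of $K_k$ for every $k$, with all other operators zero. This family has the common zero $u$, and it agrees with the $l$th family at the indices $i(1),\dots,i(n_l)$. Hence its iterates satisfy $\|x_{n_l}-p_l\|<1/l$ for all $l$. They cannot converge strongly, which is a contradiction. □

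Theorems 3.4, 4.1, and 4.2 give the following characterization.

**Corollary 4.3.** *Let $E$ be a smooth, strictly convex, reflexive Banach space with a subspace linearly isometric to $\ell^2$, and let $I$ be countably infinite. A convergent resolvent method exists if and only if $E$ has the Kadec-Klee property and $\sum_{n\in N_j}\rho_n=\infty$ for every $j\in I$.*

We finally show that the original scheme cannot reach the range of parameters in Corollary 3.3.

**Proposition 4.4.** *Let $\rho_n>0$ and $\rho_n\to0$. There are a smooth, strictly convex norm on $\mathbb R^2$, an affine monotone operator $A$ with $A^{-1}0\neq\emptyset$, and a point $x=x_1$ for which the scheme of Theorem 1.1, with the single operator $A$ and $\alpha_n=0$, does not converge to a zero of $A$.*

*Proof.* Choose $\varepsilon>0$ with $\sigma_n:=2\varepsilon\rho_n\le1/2$ for all $n$. Let $\ell_1=1$ and $\ell_{n+1}=\ell_n^2/2$. Since $\sigma_n\to0$, the function
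$$\omega(s)=\min\big(\{1\}\cup\{\ell_n^2/8:\sigma_n\ge s\}\big)\qquad(s>0)$$
is positive and nondecreasing. Put
$$M(t)=\int_0^t(t-s)\omega(s)\,ds+K\max\{t-\tfrac12,0\}^2\qquad(t\ge0),$$
with $K>0$ chosen so that $M(1)=1$. Then $M$ is increasing, strictly convex, and $C^1$. Moreover, $M(0)=M'(0)=0$ and $M(\sigma_n)\le\ell_n^2/8$.

Define the unit sphere of $E^*=\mathbb R^2$ by $\xi^2+\eta^2=1$ where $\xi\eta\ge0$, and by $M(|\xi|)+M(|\eta|)=1$ where $\xi\eta\le0$. These four strictly convex $C^1$ arcs meet the axes at right angles. Hence $E^*$ and $E$ are smooth and strictly convex, and $J$ is the identity on the closed first quadrant.

Let $h(s)=\frac12\|(1,s)\|_{E^*}^2$. The function $h$ is convex, $h'(s)$ is the second coordinate of $J^*(1,s)$, and $h(s)=(1+s^2)/2$ for $s\ge0$. For $0\le s\le1$, the number $\nu=\|(1,-s)\|_{E^*}\ge1$ satisfies
$$1=M(1/\nu)+M(s/\nu)\le(1+M(s))/\nu .$$
Consequently $h(-s)\le\frac12+2M(s)$.

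Let $A(\xi,\eta)=(0,\varepsilon(\eta+1))$ and $x=x_1=(1,1)$. The zeros of $A$ form the line $\eta=-1$. It therefore suffices to show by induction that $x_n=(1,t_n)$ with $\ell_n\le t_n\le1$, and that $C_n=\{\eta\le t_n\}$ for $n\ge2$.

The resolvent equation gives $Jy_n=(1,t_n-d)$, where
$$d=\varepsilon\rho_n\big(h'(t_n-d)+1\big).$$
If $d\le0$, the right side would be positive. Thus $d>0$, and $h'(t_n-d)\le t_n\le1$ gives $d\le\sigma_n$. The new constraint is
$$\eta\le t_{n+1}:=\frac{h(t_n)-h(t_n-d)}d .$$
By convexity, $t_{n+1}\le t_n$. Hence $C_{n+1}=\{\eta\le t_{n+1}\}$, and $x_{n+1}=(1,t_{n+1})$ because $J(0,1)=(0,1)$.

If $d\le t_n$, then $t_{n+1}=t_n-d/2\ge\ell_n/2\ge\ell_{n+1}$. If $d>t_n$, then
$$t_{n+1}\ge\frac{\ell_n^2/2-2M(\sigma_n)}d\ge\frac{\ell_n^2}{4d}\ge\ell_{n+1}.$$
This completes the induction. □

## 5. Application to a countable system of equilibrium problems

Let $C\subset E$ be nonempty, closed, and convex. For $f:C\times C\to\mathbb R$, put
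$$EP(f)=\{u\in C:f(u,y)\ge0\text{ for all }y\in C\}.$$
We impose the usual conditions, for all $u,v,y\in C$:

(i) $f(u,u)=0$;

(ii) $f(u,y)+f(y,u)\le0$;

(iii) $f(u,\cdot)$ is convex and lower semicontinuous;

(iv) $\limsup_{t\downarrow0}f(tv+(1-t)u,y)\le f(u,y)$.

By [1], there is then a maximal monotone operator $A_f$ with $A_f^{-1}0=EP(f)$, and $R^{A_f}_\rho u$ is the unique $w\in C$ satisfying
$$f(w,y)+\rho^{-1}\langle y-w,Jw-Ju\rangle\ge0\qquad(y\in C).$$
Corollary 3.3, applied to the operators $A_{f_j}$, gives the following result.

**Theorem 5.1.** *Let $C$ be a nonempty closed convex subset of a smooth, reflexive, locally uniformly convex Banach space $E$. Let $\{f_j:j\in I\}$ be a countable family satisfying* (i)–(iv) *with $Z=\bigcap_jEP(f_j)\ne\emptyset$, and assume (1.1). Let $x,x_1\in E$, $y_0=x_1$, $C_1=E$, and*
$$\begin{aligned}
z_n&=J^*\big(\tau_nJx_n+(1-\tau_n)Jy_{n^-}\big),\\
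y_n&=J^*\big(\alpha_nJz_n+(1-\alpha_n)Jw_n\big),\\
C_{n+1}&=\{u\in E:\phi(u,y_n)\le\phi(u,z_n)\}\cap C_n,\\
x_{n+1}&=P_{C_{n+1}}x,
\end{aligned}$$
*where $w_n\in C$ is determined by*
$$f_{i(n)}(w_n,y)+\rho_n^{-1}\langle y-w_n,Jw_n-Jz_n\rangle\ge0\qquad(y\in C).$$
*Then $x_n\to P_Zx$ strongly.*
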